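\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\rk}{\mathit{rank}}
\newcommand{\eps}{\varepsilon}
\newcommand{\myparagraph}[1]{\medskip\noindent\textbf{#1.}\hspace{1mm}}

\title{The Dyadic PGM-index: a learned index with\\ sublogarithmic worst-case updates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The PGM-index searches $n$ sorted keys at a cost that depends only on an error $\eps$ and on the minimum number $m$ of segments that approximate the ranks of the keys within $\eps$. This guarantee is static. The best published method for maintaining the segments under updates takes $O(\log^2 n)$ time, and the index built on it does not retain the static query bound.

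We propose the Dyadic PGM-index, which supports insertions and deletions of integer keys in $O(\log n/\log\log n)$ worst-case time plus $O(1)$ hash table updates. It answers membership and predecessor queries in $O(\sqrt{\log(m\eps)/\log\log(m\eps)})$ worst-case time, where $m$ is the optimum for the current keys. For any constant $\delta>0$, it keeps an explicit model with at most $(1+\delta)m$ segments and error $(1+\delta)\eps$. It occupies $n+O(m)+o(n)$ words, keys included.

We add two further results. In external memory, the index is updated with as few I/Os as a B-tree, and its query cost is still independent of $n$. In the cell-probe model, exact ranks cannot keep their static cost: with logarithmic word size and polylogarithmic update time they need $\Omega(\log n/\log\log n)$ time, even if one segment of error $\log n$ fits the keys at all times. Our index matches this bound.
\end{abstract}

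\section{Introduction}

A learned index replaces the upper levels of a search tree with a model of the keys~\cite{Kraska}. The more regular the keys, the smaller the model and the faster the search. Most key sets change, however, and one insertion shifts the positions of all the keys that follow it. It is therefore natural to ask whether the guarantees of a learned index can be kept at the update cost of a classic one.

We study this question for the \emph{fully indexable dictionary} problem. A set $S$ of $n$ keys has to support $\rk(x)=|\{k\in S: k<x\}|$, membership, predecessor and range queries. In our setting the keys are distinct $w$-bit integers, and they can be inserted and deleted.

\myparagraph{Background and related work}
The PGM-index of Ferragina and Vinciguerra~\cite{FV19} approximates the points $(k,\rk(k))$ within an error $\eps$ by a Piecewise Linear Approximation model (PLA-model). The model has the minimum number $m$ of segments and is computed with O'Rourke's algorithm~\cite{ORourke}. Their main theorem gives an index of $\Theta(m)$ words over the sorted array. A query takes $O(\log m+\log\eps)$ time and $O((\log_c m)\log(\eps/B))$ I/Os, where $c\ge2\eps$ and $B$ is the block size.

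Much of the later theory is static. It concerns random keys~\cite{FLV,CZ}, succinct encodings of the model~\cite{FL}, and the approximation power of classes of models~\cite{CSH}.

Two dynamic versions are the closest to our work. The first~\cite{FV20} spreads the keys over $O(\log n)$ static indexes and has $O(\log n)$ amortised update time. A query may visit all of these indexes, and their sizes are not bounded in terms of the optimum for $S$. The second, by G{\ae}de, van der Hoog, Rotenberg and Stordalen~\cite{GHRS}, uses the dynamic convex hulls of~\cite{OvL} to maintain a model within a constant factor of the minimum size in $O(\log^2n)$ worst-case time. Combining such a model with hashing, they obtain an index with $O(n)$ space, $O(\eps+\log^2n)$ update time and $O(\eps+\log m')$ query time. Here $m'$ counts segments whose error is measured along the axis of the keys, and it can be far larger than $m$. For instance, the keys $4Gi+(-1)^iG$, for $i=1,\dots,n$ and $G>\eps$, have $m=1$ and $m'=\Theta(n)$.

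\myparagraph{Our contribution}
Let $\varphi(z)=\sqrt{\log(z+4)/\log\log(z+4)}$.
\begin{enumerate}
\item We maintain a PLA-model in $O(\log n/\log\log n)$ deterministic worst-case time per update. For any constant $\delta>0$, its size and its error are within a factor $1+\delta$ of $m$ and $\eps$. If $\eps$ is a constant, the rounded predictions have error at most $\eps$ itself. The core of the result is a way to compute a greedy segment from any starting key within the same time bound (Lemma~\ref{lem:extend}).

\item We turn this model into a fully dynamic version of the main theorem of~\cite{FV19}. Membership and predecessor queries take $O(\varphi(m\eps))$ time for the current $m$. Rank queries take an additional $O(\log_w\min\{u+1,n\})$ time after $u$ updates. The space beyond $n$ words is $O(m)+o(n)$, and it is $O(m)$ if $w=O(\log n)$ (Theorem~\ref{thm:main} and Table~\ref{tab}).

\item In external memory, we obtain $O(\log_Bm+\varphi(\eps/B))$ I/Os per search and $O(1+\log_Bn)$ I/Os per update (Theorem~\ref{thm:em}).

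\item We show that an additional cost for rank queries is unavoidable even when $m=1$. We also show that, for $w=\Theta(\log n)$ and polylogarithmic $\eps$, no model can be both updated and evaluated in $o(\log n/\log\log n)$ time (Theorem~\ref{thm:lb}).
\end{enumerate}

Several of our tools are borrowed. The polygon of feasible lines is due to O'Rourke~\cite{ORourke}, and its approximation with few vertices to Dudley~\cite{Dudley}. Merging and simplifying summaries along a tree is the standard technique for coresets~\cite{AHV}. Packing the children of a node into a word goes back to Dietz~\cite{Dietz}, and rebuilding in the background is classic~\cite{Overmars}. Entering a trie by hashing comes from Willard~\cite{Willard} and from distance-sensitive search~\cite{BBV}, while reaching the keys from a dynamic model by hashing was proposed in~\cite{GHRS}. The function $\varphi$ is inherited from exponential search trees~\cite{AT}.

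\section{The Dyadic PGM-index}\label{sec:index}

The index has three ingredients. The first is a \emph{sketch} of the lines that fit an interval of the universe. It is so short that $\log^{\Omega(1)}n$ sketches can be joined by one table lookup. The second is the choice of the intervals to be sketched. We use dyadic intervals, and we keep only those on which the keys are nearly linear. Such an interval splits its keys evenly between its halves, so the stored intervals form shallow trees without any rebalancing. The third is a procedure that assembles a greedy segment from the sketches. A constant number of calls per update keeps the model close to the optimum.

\begin{definition}
A run of consecutive keys of $S$ is \emph{$\eps$-linear} if some line $f$ has $|f(k)-\rk(k)|\le\eps$ for all its keys $k$. We denote by $m$ the minimum number of $\eps$-linear runs that partition $S$.
\end{definition}

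This is the number of segments computed in~\cite{FV19}. Requiring the error bound also between the keys could only increase it.

\myparagraph{Model and parameters}
We use a word RAM with multiplication and division, and we measure space as the number of allocated words. The index is built for a capacity $N\le2^w$, and we assume that $\sqrt N\le n\le N$ at all times. The error is an integer $1\le\eps\le N$. We fix a constant $\delta\le1$, with $1/\delta$ a positive integer, and assume that $N$ is large enough in terms of $\delta$. Hidden constants depend on $\delta$ only, and logarithms are binary. We set
\[
L=\lceil\log N\rceil,\qquad g=\lfloor(\log L)/12\rfloor,\qquad D=2^g=\Theta(L^{1/12}),\qquad H=L/\log L,
\]
\[
E=\eps+\tfrac12,\qquad \tau=32E+2D^2,\qquad \theta=\delta/2,\qquad \eta=\theta/(24L),\qquad s=\theta E/4.
\]
Our budget for an update is $O(H)$. We rely on the following results, whose time bounds are worst-case unless stated otherwise.
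\begin{itemize}
\item[(T1)] A dynamic set of $t$ integers supports rank and select in $O(t)$ space and $O(1+\log_wt)$ time per operation~\cite{PT}. The same bounds hold for a sequence of $t$ nonnegative integers under prefix sums, search for a prefix sum, changes by $\pm1$, merging two adjacent entries and dividing an entry in two~\cite[Theorem~2]{Bille}.
\item[(T2)] A dynamic set of $t$ integers supports predecessor search in $O(t)$ space and $O(\varphi(t))$ time per operation. Updates at a given position take $O(1)$ time. A search that starts from a pointer to an element $q$ positions before the answer takes $O(\varphi(q))$ time~\cite[Corollary~4 and Theorem~5 of the arXiv version]{AT}.
\item[(T3)] A fusion node on $t=O(w^{1/6})$ sorted integers takes $O(1)$ extra words, is built in $O(t^4)$ time and returns ranks in $O(1)$ time~\cite{FW}.
\item[(T4)] A hash table takes linear space, $O(1)$ time per lookup, and $O(1)$ time per update with high probability~\cite{DM}.
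\end{itemize}

\subsection{Storing the keys}\label{sec:store}

We cut the sorted keys into a doubly linked list of \emph{buckets} holding between $D^2$ and $3D^2$ keys. Each bucket has a fusion node, and its first key is called its \emph{head}. The heads are stored in (T1) and (T2), and the bucket sizes in (T1). An update rebuilds $O(1)$ buckets, by the usual splits and merges, in $O(D^8)=O(H)$ time. We can thus compute a rank, or select the key of a given rank, in $O(1+\log_wn)=O(H)$ time. Each following key is then read in $O(1)$ time.

A bucket with $n_j$ keys that span $\lambda_j$ integers stores them as offsets from its head, in $\lceil\log\lambda_j\rceil$ bits each. The offsets are packed into chunks of $D$ words, reached through a directory of $O(D)$ words. Since $\sum_j\lambda_j\le2^w$, concavity bounds the total number of bits in the offsets by
\begin{equation}\label{eq:space}
\sum_jn_j(1+\log\lambda_j)\le n+n\log\frac{3D^2\,2^w}{n}=nw-n\log\frac{n}{6D^2}.
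\end{equation}
Everything else in this subsection takes $O(n/D)$ words.

\subsection{Sketching the feasible lines}

An \emph{interval} is a set $J=[a,b)$ with integer ends. It has length $|J|=b-a$ and holds $c(J)$ keys. Its \emph{staircase} is the path from $(a,\rk(a))$ to $(b,\rk(b))$ that rises vertically from $(k,\rk(k))$ to $(k,\rk(k)+1)$ at each key $k\in J$ and is horizontal elsewhere. The \emph{deviation} of a line $f$ on $J$ is the maximum of $|f(x)-h|$ over the points $(x,h)$ of the staircase. We call $J$ \emph{flat} if some line has deviation at most $2E$ on it.

\begin{lemma}\label{lem:stair}
\leavevmode
\begin{enumerate}
\item[(i)] If a run with first key $a$ and last key $k$ is $\eps$-linear, then some line with slope in $[0,1]$ has deviation at most $E$ on $[a,k+1)$.
\item[(ii)] If $f$ has deviation at most $e$ on $J$, then $|f(k)-\frac12-\rk(k)|\le e-\frac12$ for every key $k\in J$.
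\item[(iii)] If a line of slope $\sigma$ has deviation at most $e$ on $J$, then every interval $I\subseteq J$ satisfies $\bigl|c(I)-\sigma|I|\bigr|\le2e$ and $\bigl|c(I)-c(J)|I|/|J|\bigr|\le4e$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The least error attainable with slope $\sigma$ is half the range of $\rk(k')-\sigma k'$ over the keys $k'$ of the run. The keys are distinct integers, so this sequence is monotone for $\sigma\le0$ and for $\sigma\ge1$, and its range does not decrease as $\sigma$ moves away from $[0,1]$. Take a line of error at most $\eps$ with $\sigma\in[0,1]$, and raise it by $\frac12$. The resulting line $f$ is within $E$ of both ends of every vertical step. At the final point its signed error is $f(k)+\sigma-\rk(k)-1$, which lies between the signed errors at the two ends of the last step. Linearity handles the points between these corners.

(ii) The value $f(k)$ is within $e$ of both $\rk(k)$ and $\rk(k)+1$.

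(iii) Subtracting the errors at the two ends of $I$ gives the first bound. Applying it to both $I$ and $J$ gives the second.
\end{proof}

The \emph{coordinates} of a line $f$ on $J=[a,b)$ are
\[
y=(y_0,y_1)=\Bigl(\frac{f(a)-\rk(a)}{E},\ \frac{f(b)-\rk(b)}{E}\Bigr).
\]
Let $F_J(e)$ be the set of coordinates of the lines with deviation at most $eE$ on $J$, and let $Q=[-1,1]^2$. The set $F_J(e)$ is convex, lies in $eQ$, and satisfies $F_J(e)+e'Q\subseteq F_J(e+e')$. It is not affected by updates outside $J$, since these only translate the staircase.

\begin{definition}
A \emph{sketch of $J$ with slack $\xi$} is a possibly empty convex polygon $Z$, with $O(\eta^{-1/2})$ vertices in $(\eta/4)\mathbb Z^2\cap2Q$, such that $F_J(1)\subseteq Z\subseteq F_J(1+\xi)$.
\end{definition}

Every convex polygon $Y\subseteq Q$ can be \emph{simplified} to a polygon $Z$ of this form with $Y\subseteq Z\subseteq Y+\eta Q$ (cf.~\cite{Dudley}). Indeed, the boundary of a nonempty $Y$ has length at most $8$ and turns by $2\pi$. Cut it into $O(\eta^{-1/2})$ arcs whose length and interior turning are both at most $\sqrt\eta/2$. Each arc is within $\eta/4$ of its chord. It then suffices to move the cut points to the nearest grid points, take their convex hull and add $(\eta/2)Q$.

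A sketch takes $O(\sqrt L\log L)$ bits. Hence $D+1$ sketches and $O(D^2)$ numbers of $O(\log L)$ bits take $O(L^{7/12}\log L)$ bits together. Any polynomial-time function of such an input can be tabulated in $N^{o(1)}$ time and space. We use a constant number of these tables.

Intervals with few keys are sketched by sampling. The \emph{samples from} an integer $z$ are the points $p_j=(x_j,h_j)$ with $h_j=\rk(z)+js\le n$, where $x_0=z$ and, for $j\ge1$, $x_j$ is the key of rank $\lceil h_j\rceil-1$. For $j\ge1$, the point $p_j$ is on the staircase of $[z,b)$ if and only if $x_j<b$, or equivalently $h_j\le\rk(b)$. We need two facts.
\begin{itemize}
\item[(S1)] If a line is within $e$ of two points of a staircase whose heights differ by at most $s$, then it is within $e+s$ of the part between them. This holds because both the line and the staircase are monotone.
\item[(S2)] There are $O(1+D^2/E)$ samples of height at most $\rk(z)+8\tau+s$, and they are found in $O(H)$ time. If $E\ge D^2$ we select each of them. Otherwise $\tau=O(D^2)$, and we read all the keys involved.
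\end{itemize}

\begin{lemma}\label{lem:direct}
If $c(J)\le8\tau$, a sketch of $J$ with slack $\theta/4+3\eta$ can be computed in $O(H)$ time.
\end{lemma}
\begin{proof}
Let $J=[a,b)$. For each sample $p_j$ from $a$ on the staircase of $J$, put $t_j=(x_j-a)/|J|$ and $r_j=(h_j-\rk(a)-t_jc(J))/E$. A line $f$ with coordinates $y$ has
\[
(f(x_j)-h_j)/E=(1-t_j)y_0+t_jy_1-r_j.
\]
If some $|r_j|>2$, then $F_J(1)$ is empty and we return the empty sketch. Otherwise we round all $t_j$ and $r_j$ to multiples of $L^{-4}$, which changes the right-hand side by at most $\eta$ on $Q$. Let $Y$ be the set of $y\in Q$ for which all rounded right-hand sides have absolute value at most $1+\eta$. By (S1), $F_J(1)\subseteq Y\subseteq F_J(1+2\eta+\theta/4)$. A table maps the rounded numbers to the simplification of $Y$.
\end{proof}

Larger intervals are sketched by joining smaller ones. Let $J_0,\dots,J_d$ be consecutive intervals, with $1\le d\le D$, where $J_1,\dots,J_d$ have a common length $\lambda$ and $J_0$ is arbitrary. Their lengths and their counts $c_i=c(J_i)$ are too long to index a table. We use instead the \emph{joints}
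\[
\alpha=\frac{\lambda}{|J_0|+\lambda},\qquad
\beta=\frac{\alpha c_0-(1-\alpha)c_1}{E},\qquad
\gamma_i=\frac{c_i-c_{i-1}}{E}\quad(2\le i\le d).
\]
A \emph{code} of a joint is a multiple of $L^{-4}$ within $L^{-2}$ of it, chosen in $[0,1]$ in the case of $\alpha$. A code outside $[-5,5]$ is replaced by an overflow symbol, so every code takes $O(\log L)$ bits.

\begin{lemma}\label{lem:join}
Given sketches of $J_0,\dots,J_d$ with slack $\xi$ and codes of their joints, one table lookup returns a sketch of $J=J_0\cup\dots\cup J_d$ with slack $\xi+3\eta$. We call it their \emph{join}.
\end{lemma}
\begin{proof}
If $F_J(1)\ne\emptyset$, then $\bigl|c_i-\sigma|J_i|\bigr|\le2E$ for some $\sigma$ and all $i$. Since $\alpha|J_0|=(1-\alpha)\lambda$, this gives $|\beta|\le2$ and $|\gamma_i|\le4$. So we may return the empty sketch on overflow. From now on all joints lie in $[-6,6]$.

Let $J=[a,b)$ and let $z_i$ be the right end of $J_i$, with $z_{-1}=a$. Put $t_i=(z_i-a)/|J|$ and $r_i=(\rk(z_i)-\rk(a)-t_ic(J))/E$, so that $t_{-1}=r_{-1}=0$. Put also
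\[
W=1+(d-1)\alpha,\qquad \Delta_i=\sum_{j=2}^i(i-j+1)\gamma_j .
\]
For $0\le i\le d$ we have $\rk(z_i)-\rk(a)=c_0+ic_1+E\Delta_i$, and
\begin{equation}\label{eq:join}
t_i=\frac{1+(i-1)\alpha}{W},\qquad r_i=\frac{(d-i)\beta}{W}+\Delta_i-t_i\Delta_d .
\end{equation}
The second formula follows from $1-t_i=(d-i)\alpha/W$ and $i-dt_i=-(d-i)(1-\alpha)/W$.

A line with coordinates $y$ on $J$ has coordinates $A_iy=(o_{i-1},o_i)$ on $J_i$, where $o_i=(1-t_i)y_0+t_iy_1-r_i$. The staircase of $J$ is the union of those of the $J_i$. Hence $y\in F_J(e)$ if and only if $A_iy\in F_{J_i}(e)$ for all $i$.

Let $\tilde A_i$ be the affine map obtained by using the codes in~\eqref{eq:join}. For $\alpha\in[0,1]$ and the other joints in $[-6,6]$, we have $W\ge1$, $|\partial t_i/\partial\alpha|\le D$ and $|\Delta_i|=O(D^2)$. So the gradients of $t_i$ and $r_i$ have $\ell_1$-norm $O(D^3)$, and for $y\in Q$,
\[
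\|\tilde A_iy-A_iy\|_\infty=O(D^3L^{-2})=O(L^{-7/4}),
\]
which is at most $\eta$. If $Z_i$ are the given sketches, the polygon $Y=\{y\in Q:\tilde A_iy\in Z_i+\eta Q\text{ for all }i\}$ therefore satisfies $F_J(1)\subseteq Y\subseteq F_J(1+\xi+2\eta)$. The table returns its simplification.
\end{proof}

\subsection{The live cells}

Let $w'$ be the least multiple of $g$ greater than $w$. A \emph{cell of level $\ell$} is an interval $[j2^\ell,(j+1)2^\ell)\subseteq[0,2^{w'})$. The cells whose level is a multiple of $g$ are the \emph{nodes} of a complete $D$-ary tree. We assign sketches to some cells $v$, by increasing level, with three rules.
\begin{itemize}
\item If $\tau\le c(v)\le4\tau$, then $v$ is \emph{small} and gets the sketch of Lemma~\ref{lem:direct}.
\item If $4\tau<c(v)\le4D\tau$ and both halves of $v$ are live, then $v$ is \emph{medium} and gets their join.
\item If $c(v)>4D\tau$, $v$ is a node and its $D$ children are live, then $v$ is \emph{large} and gets their join.
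\end{itemize}
A cell is \emph{live} if it gets a nonempty sketch. We call the cells used in a join the \emph{parts} of $v$. Whether $v$ is live, and its sketch, depend only on $S\cap v$.

\begin{lemma}\label{lem:live}
\leavevmode
\begin{enumerate}
\item[(i)] A live cell $v$ is flat, lies in $[0,2^w)$, and has slack $\theta/4+3\eta+9\eta\log c(v)$.
\item[(ii)] Let $F_v(1)\ne\emptyset$ and $c(v)\ge\tau$. If $v$ is a node or $c(v)\le4D\tau$, then $v$ is live.
\item[(iii)] The lowest live cell containing a point $x$, if any, is small. If its level is $\ell$, every live cell containing $x$ has level at most $\ell+3$ if small, $\ell+g+3$ if medium, and $\ell+L$ if large.
\item[(iv)] There are $O(n/\tau)$ live cells.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) We use induction on the level. Small cells are covered by Lemma~\ref{lem:direct}. Otherwise, the join has slack at most $\theta/4+6\eta+9\eta L\le1$ and is nonempty, so $v$ is flat. By Lemma~\ref{lem:stair}(iii), each part holds at most $c(v)/2+8E\le\frac34c(v)$ keys. Since $9\log\frac43>3$, the claimed slack follows from Lemma~\ref{lem:join}. Both halves of a flat cell with at least $\tau$ keys hold a key, so $v\subseteq[0,2^w)$.

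(ii) Any sketch of $v$ contains $F_v(1)$, so it suffices to show that $v$ gets one. This is clear if $c(v)\le4\tau$. Otherwise, consider its halves if $c(v)\le4D\tau$, and its children if not. Each such cell $v'$ has $F_{v'}(1)\neq\emptyset$ and, by Lemma~\ref{lem:stair}(iii), at least $2\tau-4E\ge\tau$ keys. It is live by induction.

(iii) A medium or large cell containing $x$ has a live part containing $x$, so the lowest one is small. If $v\ni x$ is live of level $\ell+i$, its flatness gives $\tau\le2^{-i}c(v)+8E$, whence $c(v)\ge2^{i-1}\tau$. The three bounds follow from $c(v)\le4\tau$, $c(v)\le4D\tau$ and $c(v)\le N$.

(iv) By (iii), a key lies in at most four small live cells, so there are at most $4n/\tau$ of them. In the inclusion forest of the live cells, all leaves are small, and every medium or large cell has at least two children.
\end{proof}

The \emph{owner} of a cell is the lowest node that properly contains it. A node owns at most $2D-2$ cells, and it has a \emph{record} if one of them is live. The record has a slot for the count and the sketch of each owned cell, and a bitmap of the live ones. It also stores the total count of the live children, and one \emph{packed word}. This word holds the sketches of the live children and a code of $(c(v')-c(v))/E$, accurate to $L^{-4}$, for each two adjacent live children $v,v'$. Filling or clearing a slot takes $O(1)$ time. By Lemma~\ref{lem:live}(iv), the records take $O(nD/\tau)=O(n/D)$ words.

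To move between records, we keep the compacted tree whose \emph{explicit} nodes are the root, the nodes with a record, and their lowest common ancestors. Each has a parent pointer and $D$ child pointers. We store in (T2) the times at which an Euler tour of the complete tree enters and leaves each explicit node. The lowest explicit node containing a given node $v$ is found from the last stored event not after the entry of $v$. It is the node of that event if the event is an entry, and its explicit parent otherwise.

Creating or destroying a record changes at most two explicit nodes and takes $O(H)$ time. A \emph{cursor} is a node together with the lowest explicit node containing it. It can be placed anywhere in $O(H)$ time. It can be moved to the parent or to a child in $O(1)$ time, by inspecting one pointer.

\begin{lemma}\label{lem:update}
The records can be maintained in $O(H)$ time per update.
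\end{lemma}
\begin{proof}
Only the cells containing the updated key $x$ are affected. We clear their slots before the update and fill them after it. The two passes visit cells in the same way, so we describe the second.

We first find the small live cells $v\ni x$. Such a cell contains either the $\tau/2$ largest keys smaller than $x$, or the $\tau/2$ smallest keys not smaller than $x$. Let $I\subseteq v$ be the shortest interval holding that group. Flatness gives $\tau/2\le4\tau|I|/|v|+8E$, so $|I|\le|v|\le16|I|$. This leaves at most ten candidates, which we find, count and sketch in $O(H)$ time.

If there is no small live cell containing $x$, we are done. Otherwise, let $\ell$ be the level of the lowest one. By Lemma~\ref{lem:live}(iii), it suffices to visit, in increasing order, the levels from $\ell$ to $\ell+g+3$ and then the multiples of $g$ up to $\ell+L$. There are $O(g+L/g)=O(H)$ such levels, and the cursor only moves upwards. Each level takes $O(1)$ time. A medium cell is recognised and joined from the slots of its halves. A large cell is recognised from the bitmap and the total count in its record, and joined from the packed word and the counts of its first two children.

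It remains to count the records that a pass creates or destroys. The cells containing $x$ with level from $\ell$ to $\ell+g+3$ have $O(1)$ owners. The higher live cells containing $x$ are large, so they form a path in the tree. Each of them, except the topmost, is owned by a large cell. That owner has a live child not containing $x$, so its record exists throughout the update. Hence only $O(1)$ records are created or destroyed.
\end{proof}

\subsection{The near-optimal PLA-model}

The optimal PLA-model is obtained by repeatedly taking the longest $\eps$-linear run. We now show that the sketches let us go at least as far in $O(H)$ time, at the price of a slightly larger error.

\begin{lemma}\label{lem:extend}
Let $a$ be a key, and let $b^*-1$ be the last key of the longest $\eps$-linear run starting at $a$. In $O(H)$ time we can find an integer $b\ge b^*$ and a line, with rational coefficients of $O(w)$ bits, whose deviation on $[a,b)$ is at most $(1+\theta)E$.
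\end{lemma}
\begin{proof}
By Lemma~\ref{lem:stair}(i), some line $f^*$ of slope $\sigma^*\in[0,1]$ has deviation at most $E$ on $[a,b^*)$. The first two steps find an integer $z\ge a$ with the following property.
\begin{quote}
$(\ast)$\quad At most $8\tau$ keys $k$ satisfy $z\le k<b^*$. If $z>a$, we hold a nonempty sketch $Z$ of $[a,z)$ with slack $\theta$.
\end{quote}

\emph{Step 1: finding the scale.}
If fewer than $8\tau$ keys are at least $a$, then $z=a$ satisfies $(\ast)$. Otherwise, let $z_0$ be the least integer with $c([a,z_0))=8\tau$, and put $\sigma_0=8\tau/(z_0-a)\le1$. Choose $\ell$ with $\frac32\tau\le\sigma_02^\ell<3\tau$, so that $2^\ell<\frac38(z_0-a)$. Let $z_1>a$ be the largest multiple of $2^\ell$ not exceeding $z_0$, and sketch $[a,z_1)$ by Lemma~\ref{lem:direct}. If the sketch is empty, then $b^*<z_1$ and again $z=a$ satisfies $(\ast)$. In the remaining case we set $z=z_1$ and run Step~2.

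\emph{Step 2: crossing the live cells.}
Let $\ell_0<\ell_1<\cdots$ list the integers from $\ell$ up to the first multiple of $g$ that is at least $\ell$, followed by the larger multiples of $g$. A \emph{move} at level $\ell_i$ has a target $z'\ge z$, where $z$ and $z'$ are multiples of $2^{\ell_i}$. Let $J_0=[a,z)$, and let $J_1,J_2,\dots$ be the cells of level $\ell_i$ between $z$ and $z'$. The move finds the largest $d$ such that $J_1,\dots,J_d$ are live and the join of $J_0,\dots,J_d$ is nonempty. It then advances $z$ past $J_d$ and replaces $Z$ with that join. If there is no such $d$, it changes nothing. The move is \emph{complete} if it ends with $z=z'$.

We first ascend. For $i=0,1,\dots$, we move at level $\ell_i$ towards the least multiple of $2^{\ell_{i+1}}$ that is at least $z$. We stop at the first index $i=q$ for which $\ell_q\ge\ell+L$, in which case no move is made, or for which the move is incomplete. This happens with $\ell_q<w'$, because $z\le2^w$ throughout. We then descend. For $i=q-1,\dots,0$, we move at level $\ell_i$ towards $z+2^{\ell_{i+1}}$, and we stop early if a move is complete.

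There are $O(H)$ moves, and at most $2L$. The cells of a move have one owner. These owners form an upward path during the ascent, since they all contain $z_1-1$, and a downward path during the descent. So the cursor is placed only twice.

Each move takes $O(1)$ time. If $g$ divides $\ell_i$, the sketches and the codes of the $\gamma_j$ are in the packed word. Otherwise there are at most two cells, and we read their slots. Given also codes of $\alpha$ and $\beta$, a table returns $d$, the join, and the value of $\Delta_d$ computed from the codes. To compute $\alpha$ and $\beta$, the only missing quantity is $c(J_0)$. We keep an estimate of it, which is exact at the start and is increased in each move by $d\,c(J_1)+E\Delta_d$, using the computed $\Delta_d$. Its error never exceeds $2L\cdot ED^2L^{-4}\le EL^{-2}/2$, which is small enough to give a code of $\beta$.

By Lemmas~\ref{lem:join} and~\ref{lem:live}(i), the final slack is at most $\theta/4+3\eta+9\eta L+6\eta L\le\theta$. The first part of $(\ast)$ is clear if $b^*\le z_0$, so assume $b^*>z_0$. Lemma~\ref{lem:stair}(iii) gives $|\sigma^*-\sigma_0|(z_0-a)\le2E$, hence $|\sigma^*-\sigma_0|2^\ell\le E$. So every interval of length $2^\ell$ inside $[a,b^*)$ holds $\sigma_02^\ell\pm3E$ keys, which is between $\tau$ and $4\tau$. By Lemma~\ref{lem:live}(ii), every cell of a level $\ell_i$ inside $[a,b^*)$ is live. Moreover, no cell of level at least $\ell+L$ fits in $[a,b^*)$, since it would hold more than $N$ keys.

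A sketch of a prefix of $[a,b^*)$ is never empty. Hence an incomplete move at level $\ell_i$ ends with $z+2^{\ell_i}>b^*$, and the ascent ends with $z+2^{\ell_q}>b^*$ under either stopping rule. A complete move of the descent therefore ends with $z>b^*$. If there is none, we end with $z+2^\ell>b^*$. In both cases $(\ast)$ holds.

\emph{Step 3: the last keys.}
Let $p_j=(x_j,h_j)$ be the samples from $z$. Let $\Pi_j$ be the set of lines that have slope in $[0,1]$, pass within $E$ of $p_0,\dots,p_j$ and, if $z>a$, have their coordinates on $[a,z)$ in $Z$. This is a bounded convex polygon in the plane of slopes and intercepts. If $\Pi_0$ is empty, then $f^*\notin\Pi_0$, so $b^*<z$. We then return $b=z$ and the line given by a vertex of $Z$.

Otherwise, let $j$ be the largest index with $\Pi_j\ne\emptyset$ and $h_j\le\min\{n,\rk(z)+8\tau\}$. If $h_{j+1}=h_j+s$ exceeds $n$, put $x_{j+1}=2^w$. For each vertex $f$ of $\Pi_j$, let $b_f$ be the largest integer such that
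\[
b_f\le x_{j+1}\qquad\text{and}\qquad f(b_f)\le h_j+s+E.
\]
Note that $b_f\ge x_j$. We return a vertex $f$ with the largest $b_f$, and $b=b_f$. The polygons have $O(\sqrt L)$ sides with $O(w)$-bit coefficients. By (S2), adding the samples one at a time takes $O(H+D^2\sqrt L)=O(H)$ time.

The deviation of $f$ is at most $(1+\theta)E$ on $[a,z)$, and at most $E+s$ from $p_0$ to $p_j$ by (S1). After $p_j$, the staircase of $[a,b)$ has heights in $[h_j,h_j+s]$, because $b\le x_{j+1}$. There $f$ takes values in $[h_j-E,h_j+s+E]$. So the deviation on $[a,b)$ is at most $(1+\theta)E$.

Finally, we show that $b\ge b^*$. This is clear if $b^*\le x_j$. Otherwise $p_0,\dots,p_j$ are on the staircase of $[a,b^*)$, so $f^*\in\Pi_j$. If we had $x_{j+1}<b^*$, then $p_{j+1}$ would be on that staircase too. This would give $f^*\in\Pi_{j+1}$ and, by $(\ast)$, $h_{j+1}\le\rk(b^*)\le\min\{n,\rk(z)+8\tau\}$, against the choice of $j$. Hence $b^*\le x_{j+1}$, and $f^*(b^*)\le\rk(b^*)+E\le h_j+s+E$. The linear function $f\mapsto f(b^*)$ attains its minimum over $\Pi_j$ at a vertex, and that vertex has $b_f\ge b^*$.
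\end{proof}

A \emph{segment} is an interval $[a,b)$, where $a$ is a key, together with a line $f$ of deviation at most $(1+\theta)E$ on it. A \emph{model} is a sorted list of disjoint segments that cover all the keys. A segment stores its slope and the value $f(a)-\rk(a)$, so it is unaffected by updates outside it. The left ends are kept in (T1) and (T2), and the numbers of keys per segment in (T1).

A model is \emph{repaired} after an update at $x$ as follows. If $x$ lies in a segment $[a,b)$, we replace that segment with $[a,x)$ and $[a',b)$, where $a'$ is the first key larger than $x$, and we drop any piece without keys. Each piece keeps the old line, translated together with its staircase, so the denominators of the coefficients do not grow. If $x$ was inserted, we add $[x,x+1)$ with the horizontal line of height $\rk(x)+\frac12$. A repair takes $O(H)$ time and increases the number of segments by at most two.

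To compensate for this growth, we build a new model in the background. A \emph{phase} starts with an empty list and a frontier $z=0$. A \emph{step} applies Lemma~\ref{lem:extend} to the first key $a\ge z$, appends the segment and sets $z=b$. The keys from the frontier onwards are counted by one last entry in (T1), which the step divides. Updates before the frontier are repaired in the new list as well. When all keys are before the frontier, the phase ends and the new list replaces the current model. The next phase starts with the next update. After each update we perform $\kappa=2+32/\delta$ steps, or fewer if the phase ends. The first phase is run to completion when the index is built.

\begin{lemma}\label{lem:model}
A model with at most $(1+\delta)m$ segments is maintained in $O(H)$ time per update. The lists occupy $O(m)$ words.
\end{lemma}
\begin{proof}
An insertion or a deletion increases $m$ by at most two, since it suffices to cut one run and add a singleton. The two operations are inverse to each other, so an update changes $m$ by at most two. The same holds for the optimum $\mu$ of the keys from the frontier onwards. A step decreases $\mu$ by at least one, since it covers the first run of any optimal partition of these keys.

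Let $m_i$ be the optimum when phase $i$ makes its first step, and let $q_i$ be the number of later updates in that phase. The phase makes at least $\kappa q_i$ steps and at most $m_i+2q_i$, so $q_i\le\delta m_i/32$. Its list never has more than $m_i+4q_i$ segments. Also $m_{i+1}\le m_i+2(q_i+1)\le4m_i$, so $q_{i+1}\le\delta m_i/8$. Queries use this list after at most $q_{i+1}$ further updates. At any such time its size is at most $m_i+4q_i+2q_{i+1}\le(1+3\delta/8)m_i$, while $m\ge m_i-2q_i-2q_{i+1}\ge(1-5\delta/16)m_i$. The ratio is at most $1+\delta$. The same estimates bound the list under construction by $2m$.

Replaced lists are dismantled at the rate of $\kappa+12$ segments per update, whereas an update adds at most $\kappa+4$. After an update, either nothing is left to dismantle or the total number of segments has dropped by at least eight. Since $4m$ drops by at most eight, the total never exceeds $4m$.
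\end{proof}

\subsection{Indexing the PLA-model}\label{sec:query}

A predicted rank is not an address in a dynamic set, and selecting the key of that rank would cost $\Theta(\log_wn)$ time. We therefore use only the slope of a segment, which tells us how long a cell must be to hold a few buckets.

For each two consecutive heads $r<r'$, a hash table maps the smallest cell containing both to the bucket of $r$. Its entries are exactly the cells with a head in each half, and an update changes $O(1)$ of them. In addition, each segment of the two active lists points to the bucket of its left end. Only $O(D^2)$ consecutive segments start in a rebuilt bucket, so these pointers are restored in $O(H)$ time.

Given a query $x$, we find the last segment $[a,b)$ with $a\le x$ in $O(\varphi(m))$ time. If there is none, then $\rk(x)=0$. Otherwise let $\sigma$ be its slope, and put $x'=\min\{x,b\}$, so that $\rk(x')=\rk(x)$.

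\begin{lemma}\label{lem:finger}
In $O(1)$ time we can find a head $r\le x'$ such that $[r,x')$ holds $O(\tau)$ keys.
\end{lemma}
\begin{proof}
We use Lemma~\ref{lem:stair}(iii) with $e=2E$. If $\sigma\le0$, the segment holds at most $4E$ keys and we follow its pointer. Otherwise, let $\ell$ be the least integer with $\sigma2^{\ell-1}>3D^2+4E$. Then $\sigma2^\ell=O(\tau)$. Also $\ell>1$, because an interval of unit length gives $\sigma\le1+4E$.

If $x'-a<2^{\ell+1}$, then $[a,x')$ holds $O(\tau)$ keys and we again follow the pointer. Otherwise, let $v$ be the cell of level $\ell$ just before the one containing $x'$. It lies in $[a,x')$, so each of its halves holds more than $3D^2$ keys, and hence a head. Looking up $v$ returns a head $r\in v$, and $c([r,x'))\le\sigma2^{\ell+1}+4E=O(\tau)$.
\end{proof}

There are $O(1+\eps/D^2)$ heads between $r$ and $x'$. A search in (T2) starting from $r$ thus finds the last head not exceeding $x'$ in $O(\varphi(\eps))$ time. The fusion node of its bucket then locates $x$ in the sorted order.

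\begin{theorem}\label{thm:main}
Let $S$ be a dynamic set of $w$-bit integers whose size $n$ stays in $[\sqrt N,N]$. Let $1\le\eps\le N$ be an integer and $\delta>0$ a constant. Let $m$ be the minimum number of $\eps$-linear runs of the current set, and let $u$ be the number of updates since construction. The Dyadic PGM-index has the following guarantees.
\begin{enumerate}
\item[(a)] An insertion or deletion takes $O(\log n/\log\log n)$ deterministic worst-case time, plus $O(1)$ hash table updates, which take $O(1)$ time with high probability.
\item[(b)] Membership and predecessor queries take $O(\varphi(m\eps))$ worst-case time. A range query with $K$ results takes $O(K)$ more, and a rank query takes $O(\log_w\min\{u+1,n\})$ more.
\item[(c)] It keeps, without hashing, a PLA-model with at most $(1+\delta)m$ segments and error at most $(1+\delta)\eps$ on the keys. The model is evaluated in $O(1+\log_wm)$ time.
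\item[(d)] It occupies at most $n+O(m+n/\log^{1/12}n)$ words including the keys, and at most $n+O(m)$ words if $w=O(\log n)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (a) follows from Section~\ref{sec:store}, Lemmas~\ref{lem:update} and~\ref{lem:model}, and the description above. The index is built in $O(nH)$ expected time by inserting the keys and running one phase.

For (b), locating $x$ in its bucket answers membership and predecessor queries, and a scan answers range queries. For ranks, let $S_0$ be the initial set. During the first $N^{1/4}$ updates we store $S^+=S\setminus S_0$ and $S^-=S_0\setminus S$ in (T1), and each bucket stores the rank of its head $r$ in $S_0$. The ranks of $r$ in $S$ and in $S_0$ differ by $|S^+\cap[0,r)|-|S^-\cap[0,r)|$, which is computed in $O(1+\log_w(u+1))$ time. This identity serves both to answer a query and to initialise a rebuilt bucket. After $N^{1/4}$ updates we have $\log u=\Omega(\log n)$, and we compute ranks as in Section~\ref{sec:store}.

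For (c), we find the segment of $x$ and the rank of its left end by (T1), and we predict $f(x')-\frac12$. By Lemma~\ref{lem:stair}(ii), the error on a key is at most $\eps+\theta E\le(1+\delta)\eps$. On any other integer it is at most one more.

For (d), the lists take $O(m)$ words, and the tables and the sets $S^\pm$ take $O(\sqrt n)$. All the rest, apart from the offsets of the keys, takes $O(n/D)$ words. By~\eqref{eq:space}, the offsets take $n-\Omega(n\log n/w)$ words. If $w=O(\log n)$, this saving absorbs the $o(n)$ terms.
\end{proof}

\begin{table}[t]
\centering\small
\begin{tabular}{llll}
\toprule
Data structure & Total space & Predecessor query & Update\\
\midrule
PGM-index~\cite{FV19} & $n+\Theta(m)$ & $O(\log m+\log\eps)$ & not supported\\
Logarithmic method~\cite{FV20} & linear & $O(\log n)$ indexes searched & $O(\log n)$ amortised\\
G{\ae}de et al.~\cite{GHRS} & $O(n)$ & $O(\log m'+\eps)$ & $O(\log^2n+\eps)$\\
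Dyadic PGM-index & $n+O(m)+o(n)$ & $O(\varphi(m\eps))$ & $O(\log n/\log\log n)$\\
\bottomrule
\end{tabular}
\caption{Versions of the PGM-index on integer keys. The last two use hashing. The value $m'$ can be $\Theta(n)$ when $m=1$.}
\label{tab}
\end{table}

Table~\ref{tab} compares these bounds with the earlier ones. For $u=0$ and $w=O(\log n)$, Theorem~\ref{thm:main} implies the time and the total space of~\cite[Theorem~1]{FV19} on distinct integer keys. Unlike the models of~\cite{FV19,GHRS}, ours exceeds the error $\eps$ by a factor $1+\delta$. This does not affect (b) or (d), where $m$ is the optimum for $\eps$ itself. If $\eps$ is a constant, we can take $\delta<1/(2\eps)$, and the predictions for the keys, rounded to the nearest integer, then err by at most $\eps$.

\section{The External-Memory Dyadic PGM-index}

We now count only transfers of blocks of $B\ge2$ words. Computation in internal memory is free, so we need neither tables nor fusion nodes, and a join can use the exact counts stored in a record. Apart from running times and table sizes, the only reason for bounding $D$ in terms of $L$ was the rounding of the joints. We may therefore redefine $D=2^g$ as the largest power of two not exceeding $\max\{2,\sqrt B\}$.

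A bucket now holds $\Theta(B)$ keys, which we store contiguously, and a record fits in $O(1)$ blocks. We replace (T1) and (T2) with B-trees with subtree counts, and we store the segments in the leaves of their B-trees. We retain one copy of (T2) on the heads, used only for searches from a pointer and for updates at a known position.

\begin{theorem}\label{thm:em}
In the setting of Theorem~\ref{thm:main}, the index can be stored in $O(1+n/B)$ blocks so that membership and predecessor queries take $O(\log_Bm+\varphi(\eps/B))$ I/Os. Range queries take $O(K/B)$ more, and rank queries take $O(\log_B\min\{u+1,n\})$ more. An update takes $O(1+\log_Bn)$ I/Os plus $O(1)$ hash table updates. The I/O bounds are worst-case, and the model has the same size and error as before.
\end{theorem}
\begin{proof}
The correctness arguments are unchanged. In (S2) we either select $O(1)$ keys or read $O(B)$ consecutive ones. Each pass of Lemma~\ref{lem:update} and each call of Lemma~\ref{lem:extend} makes $O(1)$ B-tree operations and visits $O(1+L/g)=O(1+\log_Bn)$ nodes. The $O(B)$ segment pointers that change with a bucket lie in $O(1)$ consecutive leaves of each list. This gives the cost of an update.

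A query searches the B-tree of the segments, applies Lemma~\ref{lem:finger} in $O(1)$ I/Os, and then searches across $O(1+\eps/B)$ heads. Range and rank queries are completed as in Theorem~\ref{thm:main}.
\end{proof}

For $\eps=\Theta(B)$, the choice for which~\cite{FV19} obtains I/O-optimality, a search takes $O(1+\log_Bm)$ I/Os. The static worst-case bound is thus retained at the update cost of a B-tree.

\section{The limits of a dynamic PGM-index}

Rank is the only query whose cost in Theorem~\ref{thm:main} grows with the number of updates. One might hope to avoid this, since the model already gives the rank to within about $\eps$. We show that this is impossible in the cell-probe model with $w$-bit cells. Below, $t_u\geq1$ and $t_q$ denote worst-case update and query times.

We reduce from the problem of maintaining $M\le2^w$ bits under flips and prefix parity queries, for which Fredman and Saks~\cite{FS} proved $t_q=\Omega(\log M/\log(wt_u))$. The direct encoding of the bits as keys needs many segments. To keep the keys near one line, we pass through the marked ancestor problem of Alstrup, Husfeldt and Rauhe~\cite{AHR}. The fact that prefix sums stay hard when an approximation is known was shown by Husfeldt and Rauhe~\cite{HR}.

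\begin{theorem}\label{thm:lb}
Let $w\ge\log n+2$, and consider sets of $\Theta(n)$ keys.
\begin{enumerate}
\item[(a)] For $\eps\ge3$, a data structure for exact rank queries has $t_q=\Omega(\min\{\eps,\log n\}/\log(wt_u))$, even under the promise that $m=1$ after every update.
\item[(b)] For an integer $1\le e\le n/6$, a data structure that estimates $\rk(x)$ within $e$ on arbitrary sets has $t_q=\Omega(\log(n/e)/\log(wet_u))$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Put $h=\min\{2\eps-4,\lfloor\log n\rfloor-2\}$ and $M=2^h$. Take a complete binary tree with $M$ leaves, initially unmarked, and keep its marks in an array. To flip bit $i$, we toggle the marks of at most $h$ nodes whose subtrees partition the leaves $i,\dots,M-1$. The parity of the bits $0,\dots,j$ is then the parity of the number of marked nodes on the path from the root to leaf $j$.

Let $\mathit{in}(v)<\mathit{out}(v)$ be the times at which an Euler tour enters and leaves $v$. They are distinct integers in $[0,4M-2)\subseteq[0,n)$. We start from $S=\{4i:0\le i<n\}$. To mark $v$, we insert $4\,\mathit{in}(v)+1$ and delete $4\,\mathit{out}(v)$. To unmark it, we undo these updates. For integers $0\le x\le4n$,
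\[
\rk(x)=\lceil x/4\rceil+\bigl|\{v\text{ marked}:4\,\mathit{in}(v)+1<x\le4\,\mathit{out}(v)\}\bigr|.
\]
For $x=4\,\mathit{in}(j)+2$, the last term counts the marked nodes on the path to leaf $j$. So one rank query answers a parity query.

For every $x$, the nodes counted lie on one path from the root, so there are at most $h+1$ of them. Between the two updates of a toggle, the formula is off by at most one. Hence $\rk(k)-k/4\in[-1,h+3]$ for all keys at all times. A single line has error at most $(h+4)/2\le\eps$, and the promise holds. A flip takes $O(ht_u)$ probes and $h\le w$, so $t_q=\Omega(h/\log(wt_u))$.

(b) Put $M=\lfloor n/(2e+1)\rfloor$, and take $2M$ consecutive intervals of length $2e+1$, numbered from $0$. For each $i<M$, fill interval $i$ with keys if bit $i$ is one, and interval $M+i$ otherwise. A flip takes $O(e)$ updates. The rank at the right end of interval $j<M$ is $2e+1$ times the sum of the bits $0,\dots,j$, so an estimate within $e$ determines that sum.
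\end{proof}

Let $w=\Theta(\log n)$ and let the update time be polylogarithmic. For $m=1$ and $\eps=\lceil\log n\rceil$, the static PGM-index computes ranks in $O(\log\log n)$ time. By (a), a dynamic one needs $\Omega(\log n/\log\log n)$ time, which Theorem~\ref{thm:main} matches. By (b), for polylogarithmic $\eps$, the larger of our update and evaluation times is optimal as a function of $n$.

\section{Conclusions and future work}

We have shown that the search guarantees of the PGM-index survive insertions and deletions, with $O(\log n/\log\log n)$ update time in the word RAM and B-tree update cost in external memory. Exact ranks are the exception, and provably so.

Our lower bounds concern updates and queries together, and they leave open whether updates alone can be made faster. It is also open whether the same update time is possible with no slack in the error when $\eps$ grows with $n$, and whether the construction extends to the multisets of real keys allowed in~\cite{FV19}. Finally, our results are asymptotic and we have not implemented them. The tables pay off only for very large $n$, so the external-memory version, which needs none, is the natural one to try in practice.

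\begin{thebibliography}{99}\small

\bibitem{AHV} P.~K. Agarwal, S.~Har-Peled, and K.~R. Varadarajan. Approximating extent measures of points. \emph{J. ACM}, 51(4), 2004.

\bibitem{AHR} S.~Alstrup, T.~Husfeldt, and T.~Rauhe. Marked ancestor problems. In \emph{FOCS}, 1998.

\bibitem{AT} A.~Andersson and M.~Thorup. Dynamic ordered sets with exponential search trees. \emph{J. ACM}, 54(3), 2007. arXiv:cs/0210006.

\bibitem{BBV} D.~Belazzougui, P.~Boldi, and S.~Vigna. Predecessor search with distance-sensitive query time. arXiv preprint, 2012.

\bibitem{Bille} P.~Bille, P.~H. Cording, I.~L. G{\o}rtz, F.~R. Skjoldjensen, H.~W. Vildh{\o}j, and S.~Vind. Dynamic relative compression, dynamic partial sums, and substring concatenation. In \emph{ISAAC}, 2016. arXiv:1504.07851.

\bibitem{CZ} Y.~Chen and Y.~Zhang. The anatomy of piecewise-linear learned indexes. arXiv:2611.32049, 2026.

\bibitem{CSH} L.~A. Croquevielle, R.~Sokolovskii, and T.~Heinis. Lower bounds for the algorithmic complexity of learned indexes. arXiv:2601.06629, 2026.

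\bibitem{Dietz} P.~F. Dietz. Optimal algorithms for list indexing and subset rank. In \emph{WADS}, 1989.

\bibitem{DM} M.~Dietzfelbinger and F.~Meyer auf der Heide. A new universal class of hash functions and dynamic hashing in real time. In \emph{ICALP}, 1990.

\bibitem{Dudley} R.~M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. \emph{J. Approx. Theory}, 10(3), 1974.

\bibitem{FL} P.~Ferragina and F.~Lari. Compressibility measures and succinct data structures for piecewise linear approximations. arXiv:2509.07827, 2025.

\bibitem{FLV} P.~Ferragina, F.~Lillo, and G.~Vinciguerra. Why are learned indexes so effective? In \emph{ICML}, 2020.

\bibitem{FV19} P.~Ferragina and G.~Vinciguerra. The PGM-index: a multicriteria, compressed and learned approach to data indexing. arXiv:1910.06169, 2019.

\bibitem{FV20} P.~Ferragina and G.~Vinciguerra. The PGM-index: a fully-dynamic compressed learned index with provable worst-case bounds. \emph{PVLDB}, 13(8), 2020.

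\bibitem{FS} M.~L. Fredman and M.~E. Saks. The cell probe complexity of dynamic data structures. In \emph{STOC}, 1989.

\bibitem{FW} M.~L. Fredman and D.~E. Willard. Surpassing the information theoretic bound with fusion trees. \emph{J. Comput. Syst. Sci.}, 47(3), 1993.

\bibitem{GHRS} E.~T. G{\ae}de, I.~van der Hoog, E.~Rotenberg, and T.~Stordalen. A dynamic piecewise-linear geometric index with worst-case guarantees. In \emph{ESA}, pages 64:1--64:18, 2025. See also arXiv:2503.05007.

\bibitem{HR} T.~Husfeldt and T.~Rauhe. New lower bound techniques for dynamic partial sums and related problems. \emph{SIAM J. Comput.}, 32(3), 2003.

\bibitem{Kraska} T.~Kraska, A.~Beutel, E.~H. Chi, J.~Dean, and N.~Polyzotis. The case for learned index structures. In \emph{SIGMOD}, 2018.

\bibitem{ORourke} J.~O'Rourke. An on-line algorithm for fitting straight lines between data ranges. \emph{Commun. ACM}, 24(9), 1981.

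\bibitem{Overmars} M.~H. Overmars. \emph{The Design of Dynamic Data Structures}. Springer, 1983.

\bibitem{OvL} M.~H. Overmars and J.~van Leeuwen. Maintenance of configurations in the plane. \emph{J. Comput. Syst. Sci.}, 23(2), 1981.

\bibitem{PT} M.~P\u{a}tra\c{s}cu and M.~Thorup. Dynamic integer sets with optimal rank, select, and predecessor search. In \emph{FOCS}, 2014.

\bibitem{Willard} D.~E. Willard. Log-logarithmic worst-case range queries are possible in space $\Theta(N)$. \emph{Inf. Process. Lett.}, 17(2), 1983.

\end{thebibliography}
\end{document}
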